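# Lookahead Planning and Bounded Rationality on Random Decision Trees: Exact Regret and a Sharp Goodhart Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An automated vehicle (AV) in mixed traffic searches $L$ steps ahead with imperfect predictions, executes one action, and searches again. A human-driven vehicle (HV) is often modeled in the same way, with a shorter horizon and noisy choices. Wang, Fang and Zhang bounded the regret of both agents from above, and the shape of their bound suggested a Goodhart's law in the planning horizon. We determine the actual long-run regret of such agents on a decision tree with i.i.d. rewards.

The tree has a critical constant $\theta$. If the errors have a bounded exponential moment of order greater than $\theta$ and a light lower tail, the regret per step is
$$\frac{3\log L}{2\theta L}+O(1/L),$$
however the errors are correlated across plans. For independent logit errors with rationality $\beta<\theta$, and for independent Gaussian errors of large variance, the regret converges to an explicit positive constant. Thus bounded rationality costs nothing to leading order above a critical level. Goodhart's law holds for the true regret, and under logit errors the best horizon is asymptotically the one at which the accumulated error scale reaches $1/\theta$.

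## 1 Introduction

Automated vehicles will share the road with human drivers for a long time, and neither kind of driver plans optimally. An AV can compare a very large number of maneuvers, but it scores them with a forecast of human behavior that deteriorates with depth. A human looks only a short way ahead and does not always pick the best option in view.

Wang, Fang and Zhang [24] formalized this difference and asked how performance depends on the AV's horizon and on the HV's bounded rationality. Their upper bound on the AV's regret first falls and then rises with the horizon, which they interpret as Goodhart's law. An upper bound, however, cannot show that performance deteriorates, and it cannot locate the best horizon. Two questions remain: *1) What regret does a receding-horizon agent actually incur? 2) How much error can it absorb before looking further ahead does harm?*

We answer both in the classical average-case model of search, a tree with independent rewards [11]. The model is undiscounted and more specific than the stochastic game of [24], which is what makes exact answers possible. The difficulty is the closed loop. The subtree that the agent examines now was selected by earlier decisions that saw most of the same rewards, so it is far from a fresh sample.

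Our contributions are the following.

**(1) We determine the regret of receding-horizon planning up to $O(1/L)$.** The regret is $3\log L/(2\theta L)+O(1/L)$ for all errors below a critical tail size (Theorem 4.1). To our knowledge this is new even without errors. The proof shows that an agent that replans at every step nevertheless abandons its current course only $O(1)$ times per $L$ steps.

**(2) We show that the critical tail size is sharp, and compute the regret beyond it.** Theorem 4.2 gives the limiting regret under large logit or Gaussian errors. It yields a phase transition in the HV's rationality (Corollary 4.3). It also yields Goodhart's law for the AV, with the asymptotically optimal horizon in the logit case (Corollary 5.1).

## 2 Related Work

**HV-AV Interaction Model.** Our agents follow [24], which builds on the receding-horizon interaction model of Sadigh et al. [21]. For noisy human choice we use the logit model of McFadden [15], applied to trajectories as in [25].

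**Model-based RL and Goodhart's Law.** Upper bounds that trade horizon against model error appear in [10, 23, 24]. The worst-case value of lookahead information is studied in [14, 16], and Merlis [17] constructs environments in which model predictive control fails. Reward overoptimization is measured in [9] and related to error tails in [12]. Bakshi and Bose [4] study what a sampling-based planner can certify at a fixed state. We compute the long-run regret of the closed loop itself.

**Search in Random Trees.** The work of [3, 11, 19] concerns the cost of finding a good path offline. Pemberton and Korf [20] consider real-time lookahead on random trees. That deeper search can produce worse decisions is known as lookahead pathology [7, 18].

The constants $3/2$ and $\theta$ are familiar from a *single* search of a fresh tree. The first comes from the maximum of a branching process [1, 2, 6], and the second is the freezing point of Derrida and Spohn [8]. We borrow the change of measure along a path and the ballot estimates from that literature (see [22]). The new part of our argument is the control of repeated, overlapping searches.

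## 3 Preliminary

**Decision Tree.** As in [24], each agent is evaluated with the behavior of the other held fixed. The agent has $M\ge2$ actions, so its action sequences form an $M$-ary tree. A vertex $u$ at level $|u|\ge1$ carries the reward $r(u)$ of its last action, after the other agent has reacted. Let $S(u)$ be the total reward on the path from the root to $u$.

**Assumption 3.1.** The rewards are i.i.d., atomless and unbounded above, and $\Lambda(\beta)=\log\mathbf E e^{\beta r}$ is finite for all real $\beta$.

The function $I(\beta)=\beta\Lambda'(\beta)-\Lambda(\beta)$ increases from $0$ to $\infty$ on $[0,\infty)$. Define $\theta>0$ by $I(\theta)=\log M$, and put $\rho^*=\Lambda'(\theta)$. This is the reward per step of an agent that sees the whole tree [22]. For standard Gaussian rewards, $\theta=\rho^*=\sqrt{2\log M}$.

**Regret.** If $v_T$ is the agent's position after $T$ steps, its regret is
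$$\mathcal R(T)=\rho^*-\mathbf E S(v_T)/T .$$
We write $\mathcal R$ for any limit point as $T\to\infty$. Every statement below holds for all limit points.

**Notations.** We write $x_\pm=\max(\pm x,0)$. The constant $C$ may change from line to line and never depends on $L$ or $T$.

### 3.1 Modeling AV and HV's Decision Making

**AV's Decision Making via $L$-step Lookahead.** The *candidates* at a vertex $v$ are its $M^L$ descendants at distance $L$. The *plan* at $v$ is the candidate $u$ that maximizes the score $S(u)+\epsilon_v(u)$. It is almost surely unique. The agent takes one step toward its plan and then plans again.

The error $\epsilon_v(u)$ combines the prediction error along the path with the error of the terminal value. The vectors $\epsilon_v(\cdot)$ are independent for different $v$ and independent of the rewards. Within one vector, the errors may be biased and arbitrarily dependent.

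**Assumption 3.2 (Subcritical Errors).** There are $\eta\in(0,1]$ and $A<\infty$ such that, for all $v$ and $u$,
$$\mathbf E e^{(1+\eta)\theta\epsilon_v(u)}+\mathbf E e^{-12\theta\epsilon_v(u)/\eta}\le A .$$

This covers exact predictions. It also covers all Gaussian errors of bounded mean and variance, including errors that accumulate along branches.

**HV's Decision Making with Bounded Rationality.** The HV follows the same rule with a horizon $N$. Its errors are independent standard Gumbel variables divided by a *rationality* $\beta>0$. Equivalently, it picks a plan with probability proportional to $e^{\beta S(u)}$. We call these *logit errors*. They satisfy Assumption 3.2 exactly when $\beta>\theta$, with constants that are uniform over $\beta\ge\beta_0>\theta$.

**Epochs.** The first epoch starts at time $0$. An epoch lasts as long as the agent follows the plan made at its start, and then the next epoch begins. Its length is therefore some $j\in\{1,\dots,L\}$. We call the epoch *complete* if $j=L$.

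## 4 Characterization of HV and AV's Regret

### 4.1 Regret of AV with $L$-step Lookahead Planning

**Theorem 4.1 (Subcritical Errors).** *Suppose Assumptions 3.1 and 3.2 hold and $L\ge8$. Then*
$$\Big|\mathcal R-\frac{3\log L}{2\theta L}\Big|\le\frac CL .$$
*Moreover, the expected number of epochs that start before time $T$ is at most $C(T/L+1)$. The constant $C$ depends only on $M$, $\eta$, $A$ and the reward law.*

**The Value of Replanning.** Consider an error-free agent that executes each plan to its end before planning again. It always searches a fresh tree, so by [1] its regret is also $3\log L/(2\theta L)+O(1/L)$. Replanning at every step therefore changes the regret by only $O(1/L)$, and the same is true of subcritical errors.

The reason is that the best plan passes through a long stretch in which the alternatives branching off it are poor. Once the agent is inside that stretch, it tends to stay on the plan. The proof is in Appendix B.

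**Theorem 4.2 (Supercritical Errors).** *Suppose Assumption 3.1 holds and the errors are i.i.d. over all pairs $(v,u)$. Let $L\to\infty$ along a sequence, in one of the following cases.*

*(a) The errors are logit with rationality $\beta_L\to\beta\in[0,\theta)$.*

*(b) The errors are Gaussian with variance $s_LL$, where $s_L\to s\in(0,\infty]$. Here $\beta\ge0$ is defined by $I(\beta)+s\beta^2/2=\log M$, with $\beta=0$ if $s=\infty$.*

*Then $\mathcal R\to\Lambda'(\theta)-\Lambda'(\beta)>0$.*

**Prediction Error Acts as Bounded Rationality.** An AV with large Gaussian errors earns exactly the limiting reward of a logit driver with the rationality given in (b). For standard Gaussian rewards this is $\theta/\sqrt{1+s}$. When $\beta=0$, the agent does no better than random play.

Some independence is needed here, because an error common to all candidates has no effect. The proof is in Appendix C.

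### 4.2 Regret of HV with Bounded Rationality

Applying the two theorems with horizon $N$ gives the following.

**Corollary 4.3 (Critical Rationality).** *Under Assumption 3.1, for fixed $\beta$ and $N\to\infty$, the HV's regret is*
$$\mathcal R=\begin{cases}\dfrac{3\log N}{2\theta N}+O(1/N),&\beta>\theta,\\[2mm] \Lambda'(\theta)-\Lambda'(\beta)+o(1),&\beta<\theta.\end{cases}$$

Above $\theta$, only a longer horizon improves the leading term. Below $\theta$, long horizons leave a constant loss. In particular, the order $(1+\eta)\theta$ in Assumption 3.2 cannot be replaced by any order below $\theta$.

## 5 Goodhart's Law in Mixed Autonomy

In [24] the accumulated error has variance of order $\sigma^2L^2$ at depth $L$. Accordingly, let the AV's errors be i.i.d. copies of $\sigma LZ$, and put $L_c=1/(\theta\sigma)$.

**Corollary 5.1 (Goodhart's Law).** *Suppose Assumption 3.1 holds, and let $\sigma\to0$.*

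*(a) Let $Z$ be standard Gumbel and fix $\delta\in(0,1)$.*

- *Uniformly for $8\le L\le(1-\delta)L_c$, we have $\mathcal R=3\log L/(2\theta L)+O(1/L)$.*
- *If $L/L_c\to x\in(1,\infty]$, then $\mathcal R\to\Lambda'(\theta)-\Lambda'(\theta/x)$.*
- *For small $\sigma$, every horizon outside $[(1-\delta)L_c,(1+\delta)L_c]$ has larger regret than the horizon $\lfloor(1-\delta/2)L_c\rfloor$.*

*Hence the optimal horizon is $(1+o(1))/(\theta\sigma)$.*

*(b) Let $Z$ be standard Gaussian. Then $\mathcal R=3\log L/(2\theta L)+O(1/L)$ uniformly for $8\le L\le1/\sigma$. If $\sigma^2L\to s\in(0,\infty]$, then $\mathcal R$ tends to the positive limit in Theorem 4.2(b).*

In case (a) with standard Gaussian rewards, the limiting reward per step is $\theta\min(1,L_c/L)$. Using half the best horizon leaves the regret vanishingly small, while using twice the best horizon loses half the reward. The proof is in Appendix D.

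**Remark 5.2 (Shared Control).** Theorem 4.1 allows the error law to depend on $v$. It therefore covers an AV and an HV that take turns, on any fixed schedule, with a common reward and horizon. If both are subcritical, the difference between their decision rules affects the regret by only $O(1/L)$.

## 6 Conclusion

On a random decision tree, one constant governs both the AV's tolerance for prediction error and the HV's need for rationality. On one side of it the regret is $3\log L/(2\theta L)$ to leading order, and on the other it converges to an explicit positive constant.

Our results do not cover the critical value $\beta=\theta$, Gaussian errors whose variance is unbounded but $o(L)$, or shared control by agents with different horizons.

# Appendix

## A Auxiliary Estimates

Put
$$V(u)=\theta\big(S(u)-|u|\rho^*\big),\qquad \ell(k)=\tfrac32\log(k+1).$$
Then $\theta\mathcal R(T)=-\mathbf EV(v_T)/T$. The function $\ell$ is increasing, concave and subadditive.

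For every $q>0$, Jensen's inequality gives
$$\mathbf E\max_{1\le|u|\le T+L}|r(u)|\le q^{-1}\big((T+L+1)\log M+\log\mathbf Ee^{q|r|}\big).\tag{A.1}$$
The left side is therefore $o(T)$ for fixed $L$. So shifting $T$ by at most $L$ steps, even randomly, does not affect the limit points of the regret.

**Lemma A.1 (Lower Tails).** *Let $\Phi(u)=bS(u)-b'|u|$ for constants $b,b'$. Let $Y_k$ be a function of the rewards, and let $Y_k(w)$ be the same function of the rewards strictly below $w$. Suppose that $Y_0=0$, that $\mathbf P(Y_k\le-x_0)\le1/2$ for all $k$, and that*
$$Y_k\ge\Phi(w)+Y_{k-|w|}(w)\quad\text{whenever }|w|\le k.$$
*Then $\sup_k\mathbf Ee^{-qY_k}<\infty$ for every $q>0$. For given $x_0$, the bound is uniform over bounded $b,b'$.*

*Proof.* Take $x\ge\max(2x_0,2)$ and $m=\lceil2\log_Mx\rceil$. By a union bound, $\min_{|w|\le m}\Phi(w)\le-x/2$ has probability at most $C_qx^{C_q}e^{-2qx}$.

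Outside this event, $Y_k\le-x$ forces $k>m$ and $Y_{k-m}(w)\le-x/2$ for all $M^m\ge x^2$ vertices at level $m$. This has probability at most $2^{-x^2}$. ∎

Let $X_k=\max_{|u|=k}V(u)+\ell(k)$. Under Assumption 3.1, $X_k$ converges in law [2, Theorem 1.1]. Lemma A.1 gives
$$\sup_k\mathbf Ee^{-qX_k}<\infty\qquad\text{for all }q>0.\tag{A.2}$$

**Lemma A.2 (Ballot Estimate).** *Let $Z_k=Z'_k+a_k$, where $Z'$ is a centered random walk with finite positive variance and the numbers $a_k$ satisfy $|a_k-a_{k'}|\le\ell(|k-k'|)$. For $z,n\ge1$,*
$$\mathbf P\Big(|Z_n-Z_0|\le z,\ \min_{k\le n}Z_k\ge Z_0-z\Big)\le Cz^3n^{-3/2}.$$

*Proof.* If $f$ is positive and increasing with $\sum f(k)k^{-3/2}<\infty$, then
$$\mathbf P\big(Z'_k\ge-f(k)\text{ for all }k\le n\big)\le Cn^{-1/2}$$
by [26, Theorem 3.2]. Take $f=1+\ell$. The walk reaches $[z,\infty)$ before going below $-1$ with probability at least $c/z$ [13, Theorem 5.1.7]. The strong Markov property therefore gives
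$$\mathbf P\big(Z'_k\ge-z-\ell(k)\text{ for all }k\le n\big)\le Czn^{-1/2}.$$

We may assume $n\ge3$. Apply this bound to the first $\lfloor n/3\rfloor$ steps. Apply it again, with $2z$, to the last $\lfloor n/3\rfloor$ steps run backward. Given those steps, the sum of the middle steps must lie in an interval of length $2z$. By the concentration function inequality, this has probability at most $Czn^{-1/2}$. ∎

## B Proof of Theorem 4.1

Put $\zeta_v=\theta\epsilon_v$, $a=\eta/16$ and $\lambda=a/5$. The plan at $v$ maximizes $V(u)+\zeta_v(u)$. The rewards in the subtree of a vertex include the reward of that vertex.

**Part 1. The Shape of a Single Plan.** For a candidate $u$ at $v$, let $u_0=v,u_1,\dots,u_L=u$ be its path, and define
$$D_k=V(u)+\zeta_v(u)-V(u_k)+\ell(L-k),\qquad0\le k\le L .$$
This compares the remaining score of $u$ with the typical maximum of a fresh tree of the same depth. Note that $D_L=\zeta_v(u)$.

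For $1\le k\le L-1$, fix a sibling of $u_{k+1}$. Let $\bar y_k$ be the candidate through that sibling with the largest $V$. Let $U_k$ be the event that $u$ scores at least as high as $\bar y_k$. On $U_k$,
$$D_k\ge\bar X_k+\zeta_v(\bar y_k),\qquad\text{where }\bar X_k=V(\bar y_k)-V(u_k)+\ell(L-k).\tag{B.1}$$
The pair $(\bar y_k,\bar X_k)$ depends only on the rewards in the sibling's subtree. By (A.2), $\mathbf Ee^{3(\bar X_k)_-}\le C$.

For $\{0,L\}\subseteq J\subseteq\{0,\dots,L\}$, put $U_J=\bigcap_{k\notin J}U_k$.

**Lemma B.1.** *Let $|J|\le4$, and let $g_i$ be the gaps between consecutive elements of $J$. For every fixed candidate $y$ at $v$,*
$$\sum_u\mathbf E\Big[\mathbf 1_{U_J}\exp\Big(a|D_0|+a|D_L|+a|\zeta_v(y)|-\lambda\sum_{k\in J\setminus\{0,L\}}D_k\Big)\Big]\le CL^{3/2}\prod_ig_i^{-3/2}.$$

*Proof.* Fix $u$, and write $\zeta=D_L$ and $Z_k=D_k-\zeta$. The process $Z$ depends only on the rewards along the path.

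Tilt each of these $L$ rewards by the density $e^{\theta r-\Lambda(\theta)}=Me^{\theta(r-\rho^*)}$. Under the tilted law $\tilde{\mathbf P}$, the process $Z$ has the form required by Lemma A.2, up to an additive constant. The change of measure contributes the factor
$$M^{-L}e^{V(v)-V(u)}=M^{-L}(L+1)^{3/2}e^{\zeta-D_0}.$$
There are $M^L$ candidates. It thus suffices to bound the tilted expectation, with $\zeta-D_0$ added to the exponent, by $C\prod g_i^{-3/2}$.

Let $\Xi$ be the sum of $|Z_{k+1}-Z_k|$ over the four steps on either side of each point of $J$. Put
$$\Omega=\max_{k\notin J}(D_k)_-,\qquad Y=\max_{k\in J}|Z_k|+\max_k(Z_k)_-+\Xi .$$
Every point of $J$ is within distance four of a point outside $J$. Hence $(D_k)_-\le\Omega+\Xi$ for $k\in J$. We also have
$$-D_0+a|D_0|\le-\lambda|D_0|+(1+2a)(D_0)_-,\qquad-\lambda D_k=-\lambda|D_k|+2\lambda(D_k)_-,$$
and $Y\le2\sum_{k\in J}|D_k|+\Omega+\Xi$. The whole exponent is therefore at most
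$$\big(-\lambda Y/2+3\Xi\big)+\big(3\Omega+(1+2a)\zeta_++a|\zeta_v(y)|\big).$$

Condition on the rewards along the path. This fixes the first bracket, and also the index $k\notin J$ that minimizes $Z_k$. On $U_J$, (B.1) gives $\Omega\le(\bar X_k)_-+\zeta_v(\bar y_k)_-$ for that index.

Integrate first over the errors, with all rewards fixed. Hölder's inequality and Assumption 3.2 apply because
$$\frac{1+2a}{1+\eta}+a+\frac\eta4\le1.$$
Then integrate over $\bar X_k$. The second bracket contributes at most a factor $C$.

It remains to bound $\tilde{\mathbf E}e^{-\lambda Y/2+3\Xi}$. Suppose $Y\le z$, and let $j<j'$ be consecutive elements of $J$ with $j'-j\ge9$. Then $Z_{j+4}$ and $Z_{j'-4}$ lie in $[-z,z]$, and $Z\ge-z$ between them. This implies the event of Lemma A.2, with $2z$, for steps that do not enter $\Xi$. Shorter gaps affect only the constant. Hence
$$\tilde{\mathbf P}(Y\le z\mid\text{the steps entering }\Xi)\le Cz^9\prod_ig_i^{-3/2}.$$
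Sum over integers $z\ge1$ and use $\tilde{\mathbf E}e^{3\Xi}\le C$. ∎

The plan at $v$ satisfies every $U_k$. Taking $J=\{0,L\}$ shows that, for the plan at any fixed vertex,
$$\mathbf Ee^{a|D_0|}\le C.\tag{B.2}$$

**Part 2. When the Agent Keeps a Plan.** Let $u'$ be the first child of the candidate $u$, and put $\Delta=V(u')-V(u)$. For $1\le k\le L-1$, define the following.

- $y_k$ maximizes $V$ in the subtree of $u'$ at level $|u|+k$. It is a candidate at $u_k$.
- $Q_k=V(y_k)-V(u')+\ell(k)$. By (A.2), $(Q_k)_-$ has bounded exponential moments of every order.
- $H_k$ is the maximum of $V(y)+\zeta_{u_k}(y)-V(u_k)+\ell(L)$ over the candidates $y$ at $u_k$ that avoid $u_{k+1}$. By (B.2), $\mathbf Ee^{a(H_k)_+}\le C$.

With $m_k=\min(k,L-k)$, put
$$G_k=(H_k)_++|\zeta_{u_k}(y_k)|+(Q_k)_-+|D_L|+\ell(m_k).$$
Neither $G_k$ nor $D_k$ depends on $r(u')$.

Normalized in the same way as $H_k$, the score of $y_k$ at $u_k$ is
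$$\Delta+Q_k+D_k-D_L+\zeta_{u_k}(y_k)-\big[\ell(k)+\ell(L-k)-\ell(L)\big].$$
The bracket is at most $\ell(m_k)$, so this score is at least $H_k+\Delta+D_k-G_k$. Thus
$$\Delta>G_k-D_k\quad\Longrightarrow\quad\text{an agent at }u_k\text{ steps to }u_{k+1}.\tag{B.3}$$

For an epoch with plan $u$ and length $j$, define
$$R=\begin{cases}|D_0|+|D_j|+G_j+\max_{k\ne j}(G_k-D_k)_+,&j<L,\\|D_0|+|D_L|,&j=L.\end{cases}$$
Let $R_i$ be this quantity for epoch $i$, where $i=0,1,\dots$

**Lemma B.2.** *For all $n$, $\mathbf E\exp(\lambda\sum_{i<n}R_i)\le C^{n+1}$.*

*Proof.* We bound the exponential by a product of factors that use disjoint parts of the tree.

In an incomplete epoch, (B.3) gives $D_j\le G_j+|\Delta|$. Since $|D_j|=-D_j+2(D_j)_+$,
$$R\le|D_0|-D_j+3G_j+2|\Delta|+\max_{k\ne j}(G_k-D_k)_+ .$$
The next plan avoids $u_{j+1}$, so $H_j$ equals the next epoch's $D_0$. We charge the first two terms of $G_j$ to that next epoch.

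Accordingly, for candidates $u,y$ at $v$, define
$$F(u,j,y)=\mathbf 1_{U_{\{0,j,L\}}}\,e^{4\lambda(|D_0|+|D_L|+|\zeta_v(y)|)}\,f_j .$$
Here $f_L=1$, and for $j<L$,
$$f_j=e^{\lambda(-D_j+3(Q_j)_-+3\ell(m_j)+2|\Delta|)}\Big(1+\sum_{k\ne j}e^{\lambda(G_k-D_k)}\Big).$$

We first claim that, for every fixed $y$,
$$\sum_{u,j}\mathbf EF(u,j,y)\le C.\tag{B.4}$$
Consider the term with indices $j,k$, and drop the event $U_k$. The factor
$$\exp\Big(\lambda\big[(H_k)_++|\zeta_{u_k}(y_k)|+(Q_k)_-+3(Q_j)_-+2|\Delta|\big]\Big)$$
uses only $\zeta_{u_k}$, the subtree of $u'$, and the subtrees of the siblings of $u_{k+1}$. It is independent of the remaining factors. Its mean is at most $C$, by Hölder's inequality with five equal exponents.

Apply Lemma B.1 with $J=\{0,j,k,L\}$ to the remaining factors. The largest gap is at least $L/3$, so it cancels $L^{3/2}$. If $g,g'$ are the other two gaps, then $m_j,m_k\le g+g'$. The sum over $j,k$ is therefore at most
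$$C\sum_{g,g'\ge1}(g+g'+1)^{6\lambda}(gg')^{-3/2},$$
which is finite because $6\lambda<1/2$. The terms without $k$ are handled in the same way, with $J=\{0,j,L\}$. This proves (B.4).

Call a deterministic list $(u^i,j_i)_{0\le i\le n}$ a *history* if the following hold:

- $u^0$ is a candidate at the root, and $j_n=L$;
- $u^{i+1}$ is a candidate at $u^i_{j_i}$, and it avoids $u^i_{j_i+1}$ when $j_i<L$.

When $j_i<L$, let $y^{i+1}$ be the vertex $y_{j_i}$ associated with $u^i$. In all other cases, including $y^0$, use the first candidate at the relevant vertex.

The actual plans of epochs $0,\dots,n$, together with the first $n$ lengths, form a history in which all the events $U_k$ hold. Hence
$$\exp\Big(\lambda\sum_{i<n}R_i\Big)\le\sum_{\text{histories}}\ \prod_{i=0}^nF(u^i,j_i,y^i).$$

For fixed $y$, the variable $F(u,j,y)$ uses only the following randomness:

- the error vectors $\zeta_{u_k}$ with $0\le k<L$ and $k\ne j$;
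- the rewards in the subtree of $u_1$, excluding the subtrees of those children of $u_j$ that are off the path to $u$.

All later factors of a history use only $\zeta_{u_j}$ and randomness inside one of the excluded subtrees. So these collections are disjoint along a history. Moreover, $y^{i+1}$ is determined by the collection of index $i$.

We can therefore integrate and sum over $(u^i,j_i)$ successively, for $i=n,n-1,\dots,0$, using (B.4) each time. ∎

Choose $C_1$ large, and put $Z^*=\sup_{n\ge0}\big(\sum_{i<n}R_i-C_1n\big)$. Lemma B.2 gives
$$\mathbf Ee^{\lambda Z^*}\le\sum_nC^{n+1}e^{-\lambda C_1n}\le 2C.$$
Let $n_T\le T$ be the number of epochs that start before time $T$. Then
$$\mathbf E\sum_{i<n_T}R_i\le C_1\mathbf En_T+C.\tag{B.5}$$

**Part 3. Counting Epochs.** Call an epoch *promising* if its plan satisfies $\max_k(G_k-D_k)\le2C_1$. An epoch that is neither complete nor promising has $R>2C_1$.

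Fix $t$ and a vertex $u$ at level $t+L$. Consider the event that a promising epoch starts at time $t$ with plan $u$. Decisions up to time $t$ use no rewards beyond level $t+L$, and $G_k-D_k$ does not use $r(u')$. So this event is independent of $\Delta$.

By (B.3), the epoch is then complete with conditional probability at least $p_0=\mathbf P(\Delta>2C_1)$. This is positive because the rewards are unbounded above.

At most $T/L+1$ complete epochs start before $T$. The expected number of promising ones is therefore at most $(T/L+1)/p_0$. With (B.5),
$$\mathbf En_T\le(1+1/p_0)(T/L+1)+\tfrac12\mathbf En_T+C .$$
Thus $\mathbf En_T\le C(T/L+1)$.

**Part 4. The Regret.** Over an epoch of length $j$,
$$V(u_j)-V(u_0)=D_0-D_j-\ell(L)+\ell(L-j).$$
Concavity and subadditivity of $\ell$ give
$$\big|\ell(L)-\ell(L-j)-j\ell(L)/L\big|\le\ell(\min(j,L-j)).$$
Therefore $|V(u_j)-V(u_0)+j\ell(L)/L|\le R$.

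The first $n_T$ epochs end at a time $T'\in[T,T+L]$. Summing over them and using (B.5),
$$\mathbf E\big|V(v_{T'})+T'\ell(L)/L\big|\le C(T/L+1).$$
Divide by $T$, let $T\to\infty$, and use (A.1). We obtain $|\theta\mathcal R-\ell(L)/L|\le C/L$. ∎

## C Proof of Theorem 4.2

We bound the probability of following a given path by a product that nearly telescopes.

In case (b), we may assume that the errors have mean zero. Put $\tau=s_LL$, and define $\beta_L>0$ by $I(\beta_L)+s_L\beta_L^2/2=\log M$. Then $\beta_L\to\beta$, and $\beta_L\sqrt\tau$ is of order $\sqrt L$.

In both cases, put
$$\Phi(u)=\beta_LS(u)-|u|\big(\Lambda(\beta_L)+\log M\big).$$
Let $g_L(z)=1$ in case (a) and $g_L(z)=e^{-z^2/(2s_L)}$ in case (b). Let $c_L$ be the mean of $g_L$ under $\mathcal N(0,\Lambda''(\beta))$. Then $c_L\ge c_0$ for some $c_0\in(0,1]$.

Fix $\delta\in(0,1/10)$, put $w=\lfloor\delta L\rfloor$, and take $L$ large. In this appendix $C$ does not depend on $\delta$.

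**Part 1. Side Branches.** Let $W_k(b)=M^{-k}\sum_{|u|=k}e^{bS(u)-k\Lambda(b)}$. Since $I(\beta)<\log M$, these martingales converge almost surely, uniformly for $b$ in a neighborhood of $\beta$. The limit at $\beta$ is almost surely positive [5, 22].

There is also $p\in(1,2]$ such that $\mathbf E\sum_{|u|=1}e^{p\Phi(u)}$ stays below a constant less than one. By the von Bahr–Esseen inequality, $W_k(\beta_L)$ has a bounded $p$-th moment. By Lemma A.1 applied to $\log W_k(\beta_L)$, it has bounded negative moments of every order. These bounds are uniform in $k$ and in large $L$.

Fix an infinite path $\xi_0,\xi_1,\dots$ from the root, and write $\Phi_t=\Phi(\xi_t)$. *Branch $t$* consists of $\xi_t$ and its descendants that avoid $\xi_{t+1}$. To a vertex $u$ of this branch at distance $k$ from $\xi_t$, assign the weight $e^{\Phi(u)-\Phi_t}$ and the value
$$z(u)=\big(S(u)-S(\xi_t)-k\Lambda'(\beta_L)\big)/\sqrt L .$$
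Let $B_{t,k}$ be the total weight at distance $k$, so that $B_{t,0}=1$. Put
$$B_t=B_{t,L},\qquad\hat B_t=\max_{k\le L}B_{t,k},\qquad\omega_t=\hat B_t/B_t .$$
The branches are i.i.d. and independent of the rewards on $\xi$. By Doob's inequality, $\hat B_t$ has a bounded $p$-th moment. All moments of $1/B_t$ are bounded.

All moments of $\omega_t$ are bounded too. Given the first $k\ge1$ levels of the branch, $B_t/B_{t,k}$ is a convex combination of copies of $W_{L-k}(\beta_L)$. By Jensen's inequality, its conditional moment of order $-q$ is at most $C_q$. The same bound holds for $k=0$. Stopping at the first $k$ with $B_{t,k}\ge2^m$ gives
$$\mathbf E\omega_t^q\le\sum_{m\ge0}2^qC_q\,\mathbf P(\hat B_t\ge2^m),$$
and this sum is bounded.

Call branch $t$ *regular* if $1/L\le B_t\le L$ and the following hold at each distance $k\in[L-w,L]$:

1. $B_{t,k}\le2B_t$, and every weight is at most $B_t/L$.
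2. For every real $z_0$, the weighted sum of $g_L(z(u)+z_0)$ is at most $(1+\delta)c_LB_t$.
3. For $k=L$ and $z_0=0$, that sum is at least $(1-\delta)c_LB_t$.

A branch is regular with probability tending to one. Indeed, $B_{t,k}/B_t\to1$ uniformly over these $k$. The expected sum of the $p$-th powers of the weights is exponentially small in $k$. This gives condition 1.

For each real $h$, uniform convergence gives $W_k(\beta_L+h/\sqrt k)/W_k(\beta_L)\to1$. So the weighted distribution of $z(u)\sqrt{L/k}$ converges to $\mathcal N(0,\Lambda''(\beta))$, uniformly over these $k$. The functions $g_L(\cdot+z_0)$ are uniformly bounded and uniformly Lipschitz. Their means under $\mathcal N(0,k\Lambda''(\beta)/L)$ are at most $c_L/\sqrt{1-\delta}<(1+\delta)c_L$. This gives conditions 2 and 3.

**Part 2. Exceeding a Threshold.** Condition on all rewards. Consider a candidate at $\xi_t$ with weight $W$ and value $z$, both measured from $\xi_t$.

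There is a score threshold, continuous and decreasing in a parameter $\gamma>0$, that the candidate exceeds with probability at most
$$\gamma W\big(g_L(z)+o(1)\big),\quad\text{with equality when }\gamma W=o(1).\tag{C.1}$$
This holds uniformly for $L^{-2}\le\gamma\le L^2$.

In case (a), the threshold can be chosen so that the probability is exactly $1-e^{-\gamma W}$.

In case (b), take the threshold $S(\xi_t)+L\Lambda'(\beta_L)+\beta_L\tau+d$, where $\gamma=e^{-\beta_Ld}/(\beta_L\sqrt{2\pi\tau})$. Since $W=e^{\beta_Lz\sqrt L-\beta_L^2\tau/2}$, the probability is exactly
$$\gamma W\int_0^\infty e^{-y}\exp\Big(-\frac{(d-z\sqrt L+y/\beta_L)^2}{2\tau}\Big)dy .$$
Both $d/\sqrt\tau$ and $1/(\beta_L\sqrt\tau)$ tend to zero, which proves (C.1).

**Part 3. One Decision.** Let $p_t$ be the probability, given the rewards, that an agent at $\xi_t$ steps to $\xi_{t+1}$.

Put $K=2/(c_0\delta^3)$. Set $\bar B_i=B_i$ if branch $i$ is regular, and $\bar B_i=K\hat B_i$ otherwise. Let $T$ be a multiple of $w$, and split $[0,T)$ into windows $[b-w,b)$. For each window, define
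$$\Psi_b=\sum_{i=b}^{T+L}e^{\Phi_i}B_i,\qquad\kappa_b=L\max_{b\le i<b+L}\omega_i,\qquad\bar\Psi_t=\sum_{i=t}^{b-1}e^{\Phi_i}\bar B_i+\kappa_b\Psi_b,$$
where $b-w\le t\le b$. The ratios $\bar p_t=\bar\Psi_{t+1}/\bar\Psi_t$ satisfy
$$\prod_{t=b-w}^{b-1}\bar p_t\le\kappa_b\Psi_b/\Psi_{b-w}.\tag{C.2}$$

We claim that
$$p_t\le\bar p_t+e_t,\qquad\text{where }e_t=C\delta+\mathbf 1\{\text{branch }t\text{ is not regular}\}.\tag{C.3}$$
We may assume that branch $t$ is regular. Then $\bar p_t=\alpha/(1+\alpha)$, with $\alpha=\bar\Psi_{t+1}/(e^{\Phi_t}B_t)$. We may also assume $\alpha\le1/\delta$, since otherwise $\bar p_t\ge1-\delta$.

For $x\in[\delta^2,1/\delta]$, take $\gamma=x/(c_LB_t)$ in (C.1). The candidates at $\xi_t$ fall into three groups.

- *Branch $t$.* With probability at most $e^{-(1-2\delta)x}$, none of its candidates exceeds the threshold.
- *Later regular branches in the window.* Each exceedance probability is $o(1)$, and their sum is at most $(1+\delta+o(1))\alpha x$. With probability at least $e^{-(1+2\delta)\alpha x}$, none exceeds the threshold.
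- *All other candidates.* Their total weight, measured from $\xi_t$, is at most $\alpha B_t/K$. The probability that any exceeds the threshold is at most $2\alpha x/(c_LK)\le\delta$.

Let $x_1$ be the parameter at which the threshold equals the best score in the first group. Let $x_2$ be the corresponding parameter for the other two groups together. These are independent, and $p_t=\mathbf P(x_2<x_1)$.

By the first estimate, we can couple $x_1$ with an exponential variable $\tilde x$ of rate $1-2\delta$, independent of $x_2$, so that $x_1\le\tilde x+\delta^2\le1/\delta$ outside an event of probability $C\delta$. The other two estimates then give
$$p_t\le\mathbf E\big[1-e^{-(1+2\delta)\alpha(\tilde x+\delta^2)}\big]+C\delta\le\frac\alpha{1+\alpha}+C\delta .$$
This proves (C.3).

**Part 4. Regret over Time $T$.** Since $\bar\Psi_{t+1}\ge e^{\Phi_{t+1}}B_{t+1}$,
$$1/\bar p_t\le(1+\bar B_t)(1+1/B_{t+1})(1+e^{\Phi_t-\Phi_{t+1}}).$$
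For nonnegative $x,y,z$ we have
$$1+xyz\le(1+\delta^{-2/3}x)(1+\delta^{1/3}y)(1+\delta^{1/3}z).$$
Also $\kappa_b\le L^2\prod_{b\le i<b+L}\max(1,\omega_i/L)$, and each $i$ occurs for at most $2/\delta$ windows. Combining these bounds with (C.2) and (C.3),
$$\prod_{t<T}p_t\le\frac{\Psi_T}{\Psi_0}\,L^{2T/w}\prod_{i=0}^{T+L}\chi_i\ \prod_{t<T}\Big(1+\delta^{1/3}(1+e^{\Phi_t-\Phi_{t+1}})\Big),$$
where
$$\chi_i=\big(1+\delta^{-2/3}e_i(1+\bar B_i)\big)\big(1+\delta^{1/3}(1+1/B_i)\big)\max(1,\omega_i/L)^{2/\delta}.$$

The variable $\chi_i$ depends only on branch $i$. For fixed $p'\in(1,p)$, Part 1 gives $\|e_i(1+\bar B_i)\|_{p'}\le C\delta+o(1)$. Hölder's inequality then gives $\mathbf E\chi_i\le1+C\delta^{1/3}$ for large $L$.

Furthermore,
$$\frac{\Psi_T}{\Psi_0}\le\frac{e^{\Phi_T}}{B_0}\sum_{i=T}^{T+L}e^{\Phi_i-\Phi_T}B_i,\qquad M^Te^{\Phi_T}=\prod_{t=1}^Te^{\beta_Lr(\xi_t)-\Lambda(\beta_L)}.$$
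For fixed $L$, the factors belonging to branch $0$ and to indices $i\ge T$ have finite moments of every order. They contribute a constant $C_{L,\delta}$ that does not depend on $T$.

By symmetry among the $M^T$ paths and by independence, for $|h|\le1$,
$$\mathbf Ee^{hS(v_T)}=M^T\,\mathbf E\Big[e^{hS(\xi_T)}\prod_{t<T}p_t\Big]\le C_{L,\delta}\Big[(1+C\delta^{1/3})\,L^{2/w}\,e^{\Lambda(\beta_L+h)-\Lambda(\beta_L)}\Big]^T .$$
Jensen's inequality and (A.1) yield
$$h(\rho^*-\mathcal R)\le\Lambda(\beta_L+h)-\Lambda(\beta_L)+C\delta^{1/3}+\frac{2\log L}w .$$
Let $L\to\infty$, then $\delta\to0$, and finally $h\to0$ from each side. This gives $\rho^*-\mathcal R\to\Lambda'(\beta)$. ∎

## D Proof of Corollary 5.1

The regret formulas follow from Theorems 4.1 and 4.2, with $\beta_L=1/(\sigma L)$ in case (a) and $s_L=\sigma^2L$ in case (b). It remains to compare horizons in case (a).

At $L=\lfloor(1-\delta/2)L_c\rfloor$, the regret is
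$$(1+o(1))\,\frac{3\log L_c}{2\theta(1-\delta/2)L_c},$$
which tends to zero. We show that each of the three remaining ranges does worse.

**Long Horizons.** By Theorem 4.2 applied along subsequences, the regret is bounded away from zero, uniformly over $L\ge(1+\delta)L_c$ and small $\sigma$.

**Intermediate Horizons.** For $8\le L\le(1-\delta)L_c$, the regret is at least $(\ell(L)-C)/(\theta L)$. This function decreases beyond some constant $L_0\ge8$. On $[L_0,(1-\delta)L_c]$ the regret is therefore at least
$$(1-o(1))\,\frac{3\log L_c}{2\theta(1-\delta)L_c}.$$

**Bounded Horizons.** Fix $L<L_0$, and let $P_t$ be the sum of $e^{V(u)}$ over the candidates at $v_t$. Condition on the errors and on the rewards up to level $t+L$. Then $P_{t+1}/P_t$ is at most a convex combination of $M^L$ independent copies of $W_1(\theta)$, a nonconstant variable of mean one.

By concavity and symmetry, the expected logarithm of this combination is largest for equal coefficients. There it equals some $-d_L<0$, which does not depend on the errors. Since $V(v_{t+L})\le\log P_t$, we get $\mathcal R\ge d_L/\theta$ for every $\sigma$. ∎
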